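\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newtheorem{Condition}{Condition}
\newtheorem{Definition}{Definition}

\def \node {\mathcal N}
\def \generator {\mathcal G}
\def \load {\mathcal L}
\def \ii {\mathbf i}
\def \Dc {D_{\mathrm{cr}}}
\def \Mc {M_{\mathrm{cr}}}

\title{\LARGE \bf
Exact Worst-Case Inertia and Damping Requirements for Primary Frequency Control in Strongly Coupled Lossless Networks
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much inertia and damping a strongly coupled power network needs for decentralized primary frequency control to be stable. Generator $j$ may have any monotone control law with slope at most $L_j$, any governor time constant up to $\bar\tau_j$, and any turbine time constant. Loads may use any monotone Lipschitz law that acts without lag. When all buses share one frequency, every such design is globally exponentially stable if and only if the total damping exceeds an explicit function of the total inertia. This function vanishes exactly when the inertia is at least
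$\frac12\big[\sum L_j\bar\tau_j+(\sum L_j\cdot\sum L_j\bar\tau_j^2)^{1/2}\big]$.
We then consider lossless networks with sinusoidal power flows, positive damping at every bus, and equilibrium line angles below $\pi/2$. Once the connectivity is large enough, the same threshold decides worst-case stability, except in the case of equality. Above the threshold, the connectivity required does not depend on network size or topology, and we give an attraction region that approaches the open-loop energy estimate as the connectivity grows.
\end{abstract}

\section{INTRODUCTION}

Primary frequency control stops the frequency excursion that follows a power imbalance. Generators provide it through governors and turbines, which respond with a lag, and loads can provide it almost instantly. Zhao and Low \cite{ZhaoLow} gave a joint design for the two sides. Each unit applies a monotone function, derived from its own cost, to its local frequency, and every equilibrium then minimizes the total cost. The control laws are nonlinear and differ from unit to unit. Together with the lags, this makes stability the difficult part of the design.

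It is shown in \cite{ZhaoLow} that an equilibrium which is stable in open loop remains locally stable if the gain $L_j$ of every generator is less than its damping $D_j$. That paper leaves open the search for necessary and sufficient conditions, and the effect of the control on attraction regions. Later work has improved the constant. For the linearized system, the passivity condition of \cite{Kasis} allows $L_j<8D_j$ for all time constants, and more when these are known and unequal. For nonlinear laws, the secant condition of \cite[Theorem 9]{Monshizadeh} allows $L_j<4D_j$. For linear generator dynamics, upper bounds on the line strengths give further improvement \cite{Monshizadeh, PatesMallada}. The bounds in \cite{ZhaoLow, Kasis} and the secant bound hold for every network, but they are proportional to the damping and give no credit for inertia. In practice the gain is 20 to 25 per unit and the damping is of order one \cite{Kundur}.

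A second line of work uses the fact that the buses of a strongly coupled network move together. For linear models, \cite{Bjork} tests the average frequency mode separately from the other modes, and \cite{Min} identifies the aggregate dynamics, with stability either assumed or obtained from passivity. Deviations from coherence for nonlinear buses are bounded in \cite{Liu}. To our knowledge, no exact stability condition is known for the aggregate of many lagged nonlinear controllers. With one generator and no load control the aggregate has order three, and global stability follows from linear stability at all intermediate gains \cite{Barabanov}. This implication, known as Kalman's conjecture, fails for general systems of order four. With $n$ generators the aggregate has order $2n+1$ and at least $n$ nonlinearities.

In this paper we find the exact condition, in the worst case over all designs with given bounds on the generator gains and governor time constants.
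\begin{itemize}
\item For the single-frequency model, all such designs are globally exponentially stable if and only if the total damping $D$ exceeds a critical value $\Dc(M)$, where $M$ is the total inertia (Theorem \ref{thm.1}). Nonlinear laws, capacity limits and load-side control need no more damping than linear droop does. Beyond a critical inertia $\Mc$, given in closed form, any positive damping suffices.
\item For the lossless network model of \cite{ZhaoLow}, at equilibria with line angles below $\pi/2$ and for large enough connectivity, $D>\Dc(M)$ implies stability with an attraction region close to the open-loop energy estimate. If $D<\Dc(M)$, some design is unstable (Theorem \ref{thm.2}).
\end{itemize}
These results address both questions of \cite{ZhaoLow} for strongly coupled networks. Some assumption on the coupling is unavoidable at such gains (Remark \ref{remark.coupling}).

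The proof of sufficiency uses multipliers of Popov and Zames--Falb type \cite{ZamesFalb}. Its starting point, Lemma \ref{lemma.lag}, is a scalar form of a passivity property known in evolutionary games \cite{FoxShamma, Park}. The main new step is to show that these multipliers lose nothing. This follows from a convex--concave structure of the worst-case frequency response.

Section \ref{sec:model} gives the model. Section \ref{sec:critical} derives the exact condition, and Section \ref{sec:stability} carries it over to the network. Section \ref{sec:case} evaluates it for typical parameters, and Section \ref{sec:conclusion} concludes.

\section{POWER NETWORK MODEL}\label{sec:model}

We write $\ii$ for the imaginary unit. A transfer function applied to a signal denotes the response from zero initial state. The norm and inner product of $L^2[0,T]$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. No constant below depends on the horizon $T$.

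We use the model of \cite{ZhaoLow}, which adds governors and turbines to that of \cite{BergenHill}. The network is a connected graph $(\node,\mathcal E)$ with at least two buses, lossless lines and constant voltage magnitudes. The buses are divided into generators $\generator\neq\emptyset$ and loads $\load$. For $j\in\node$,
\begin{align}
\dot\theta_j&=\omega_j,\qquad M_j\dot\omega_j=-D_j\omega_j+p_j-F_j(\theta),\label{eq:swing}\\
F_j(\theta)&:=\sum_{k} Y_{jk}\sin(\theta_j-\theta_k).\label{eq:flow}
\end{align}
Here $Y_{jk}=Y_{kj}$ is positive on lines and zero otherwise, $D_j>0$ for all buses, $M_j>0$ for generators, and $M_j=0$ for loads. The power injections are controlled by
\begin{align}
&\tau_{g,j}\dot a_j=-a_j+u_j(\omega_j),\quad \tau_{b,j}\dot p_j=-p_j+a_j, && j\in\generator,\label{eq:gen}\\
&p_j=u_j(\omega_j), && j\in\load,\label{eq:load}
\end{align}
where $a_j$ is the valve position, and $\tau_{g,j}$ and $\tau_{b,j}$ are the governor and turbine time constants. Let $M:=\sum_j M_j$ and $D:=\sum_j D_j$.

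In \cite{ZhaoLow} the law $u_j(\omega)$ is $(c_j')^{-1}(-\omega)$, clipped to the capacity limits of bus $j$, where the cost $c_j$ is strictly convex and twice continuously differentiable. Every equilibrium then solves the optimal frequency control problem of that paper \cite[Theorem 1]{ZhaoLow}. Such a law is nonincreasing, and it is $L_j$-Lipschitz if $c_j''\ge 1/L_j$. We need only these two properties, so deadbands are also allowed.

\begin{Definition}\label{def:design}
Fix $L_j>0$ and $\bar\tau_j>0$ for $j\in\generator$. A choice of control laws and time constants is an \emph{admissible design} if
\begin{itemize}
\item every $u_j$, $j\in\node$, is nonincreasing and globally Lipschitz;
\item for $j\in\generator$, the law $u_j$ is $L_j$-Lipschitz, $0<\tau_{g,j}\le\bar\tau_j$, and $\tau_{b,j}>0$.
\end{itemize}
Its equilibrium frequency $\omega^*$ is the unique solution of $D\omega^*=\sum_j u_j(\omega^*)$. An admissible design is \emph{linear} if the loads are constant and each generator law has a constant slope $-k_j$ near $\omega^*$, with $0<k_j\le L_j$.
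\end{Definition}

For a load, $L_j>0$ denotes any Lipschitz constant of $u_j$, on which there is no restriction. At a load bus, \eqref{eq:swing} determines $\omega_j$ as a Lipschitz function of $\theta$. Hence \eqref{eq:swing}--\eqref{eq:load} is a globally Lipschitz differential equation. At an equilibrium all frequencies equal $\omega^*$, $p_j^*=u_j(\omega^*)$, $a_j^*=p_j^*$, and the differences $\theta_{ij}^*:=\theta_i^*-\theta_j^*$ are constant. Stability is understood modulo a common shift of all angles. A tilde denotes the deviation from equilibrium.

\begin{Definition}
The \emph{coherent model} consists of
\begin{equation}\label{eq:coherent}
M\dot\omega=-D\omega+\sum_{j\in\node}p_j
\end{equation}
and \eqref{eq:gen}, \eqref{eq:load} with every $\omega_j$ replaced by the scalar $\omega$.
\end{Definition}

Define
\[
\phi_j(x):=u_j(\omega^*)-u_j(\omega^*+x),
\]
\[
G_j(s):=\frac1{(1+\tau_{g,j}s)(1+\tau_{b,j}s)}.
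\]
Each $\phi_j$ is nondecreasing and $L_j$-Lipschitz, with $\phi_j(0)=0$. The deviation $y_j:=-\tilde p_j$ satisfies
\begin{equation}\label{eq:y}
y_j=\begin{cases}\phi_j(\tilde\omega_j), & j\in\load,\\ G_j\phi_j(\tilde\omega_j)+y_j^0, & j\in\generator,\end{cases}
\end{equation}
where $y_j^0$ is the exponentially decaying response to the initial values $\tilde a_j(0)$ and $\tilde p_j(0)$.

\section{CRITICAL INERTIA AND CRITICAL DAMPING}\label{sec:critical}

\subsection{The Exact Condition}

For $q,\nu\ge0$ let
\[
\alpha:=\arctan(q\sqrt\nu),\quad
\beta_j:=\min\Big\{\arctan(\bar\tau_j\sqrt\nu),\frac{\pi-\alpha}3\Big\},
\]
and define
\begin{align}
h(\alpha,\beta)&:=\frac{\cos\beta}{\cos\alpha}\sin^2\frac{\alpha+\beta}2,\label{eq:h}\\
\sigma_j(q,\nu)&:=h(\alpha,\beta_j),\qquad S(q,\nu):=\sum_{j\in\generator}L_j\sigma_j(q,\nu).\nonumber
\end{align}
The variable $\nu$ will be the squared frequency of an oscillation, and $q$ the time constant of a multiplier. The \emph{critical damping} and the \emph{critical inertia} are
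\begin{align}
\Dc(M)&:=\inf_{q>0}\ \sup_{\nu\ge0}\ \big[S(q,\nu)-Mq\nu\big],\label{eq:Dc}\\
\Mc&:=\frac12\sum_{j\in\generator}L_j\bar\tau_j+\frac12\sqrt{\sum_{j\in\generator}L_j\cdot\sum_{j\in\generator}L_j\bar\tau_j^2}.\label{eq:Mc}
\end{align}
Since $S(q,0)=0$, we have $\Dc(M)\ge0$.

\begin{Theorem}\label{thm.1}
Fix $M,D>0$ and the bounds $L_j,\bar\tau_j$, $j\in\generator$. For the coherent model the following are equivalent.
\begin{enumerate}
\item[(i)] The equilibrium is globally exponentially stable for every admissible design.
\item[(ii)] The equilibrium is locally asymptotically stable for every linear design.
\item[(iii)] $D>\Dc(M)$.
\end{enumerate}
Moreover, $\Dc(M)=0$ if and only if $M\ge\Mc$.
\end{Theorem}

The proof takes the rest of this section.

\subsection{Worst-Case Lags}

Fix $q\ge0$ and write $s=\ii\sqrt\nu$. For $\tau\ge0$ and $w>0$ let
\[
g_\tau(w,\nu):=\frac1{4w}\Big|\frac1{1+\tau s}-w(1+qs)\Big|^2.
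\]
With $\beta=\arctan(\tau\sqrt\nu)$, this equals
\[
\frac{\cos^2\beta}{4w}+\frac{w}{4\cos^2\alpha}-\frac{\cos\beta\cos(\alpha+\beta)}{2\cos\alpha}.
\]
Its minimum over $w$ is therefore $h_\tau(\nu):=h(\alpha,\beta)$, attained at
\[
w_\tau(\nu):=\cos\alpha\cos\beta=\big[(1+q^2\nu)(1+\tau^2\nu)\big]^{-1/2}.
\]
In particular $h_\tau$ is smooth on $[0,\infty)$, and
\begin{equation}\label{eq:envelope}
h_\tau'(\nu)=(\partial_\nu g_\tau)(w_\tau(\nu),\nu).
\end{equation}
For $\tau>0$, put $w_0:=\tau/(2\tau+2q)$. Expanding the square gives
\begin{equation}\label{eq:g}
g_\tau(w,\nu)=\frac{1-w/w_0}{4w(1+\tau^2\nu)}+\frac q{2\tau}+\frac w4(1+q^2\nu).
\end{equation}
Hence $g_\tau(w,\cdot)$ is concave whenever $w\ge w_0$.

\begin{Lemma}\label{lemma.sigma}
(a) For $\nu>0$ and $q\ge0$,
\begin{equation}\label{eq:support}
\sigma_j(q,\nu)=\max_{0<\tau\le\bar\tau_j,\ \tau'>0}\ -\mathrm{Re}\,\frac{1-qs}{(1+\tau s)(1+\tau's)}.
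\end{equation}
In particular $\sigma_j$ is convex in $q$. The maximizer is continuous in $q$. For $q\ge\bar\tau_j$ it satisfies $\mathrm{Re}\,[(1+\tau s)(1+\tau's)]^{-1}\ge0$.

(b) For $q>0$, the function $\sigma_j(q,\cdot)$ is concave and continuously differentiable on $[0,\infty)$, with slope $(q+\bar\tau_j)^2/4$ at zero. For $0\le\tau\le\bar\tau_j$,
\begin{equation}\label{eq:bounds}
h_\tau(\nu)\le\sigma_j(q,\nu)\le\sqrt{1+q^2\nu}.
\end{equation}
\end{Lemma}

\begin{proof}
(a) Let $\beta=\arctan(\tau\sqrt\nu)$ and $\gamma=\arctan(\tau'\sqrt\nu)$. The expression maximized in \eqref{eq:support} equals
\[
-\frac{\cos\beta}{2\cos\alpha}\big[\cos(\alpha+\beta)+\cos(\alpha+\beta+2\gamma)\big].
\]
Its maximum over $\gamma$ is $h(\alpha,\beta)$, attained at $\gamma=(\pi-\alpha-\beta)/2\in(0,\pi/2)$. Next,
\begin{equation}\label{eq:dh}
\partial_\beta h=\frac1{\cos\alpha}\sin\frac{\alpha+\beta}2\cos\frac{\alpha+3\beta}2 .
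\end{equation}
Thus $h$ increases in $\beta$ up to $(\pi-\alpha)/3$ and then decreases, so the best choice is $\beta=\beta_j$. Both optimal angles are continuous in $q$. If $q\ge\bar\tau_j$, then $\beta_j\le\alpha$, and the total phase lag $\beta_j+\gamma=(\pi-\alpha+\beta_j)/2$ is at most $\pi/2$. Convexity holds because \eqref{eq:support} is a maximum of affine functions of $q$.

(b) The bounds \eqref{eq:bounds} follow from \eqref{eq:dh} and \eqref{eq:h}. Take $\tau=\bar\tau_j$, and let $\nu_1$ be the unique solution of $\alpha+3\arctan(\tau\sqrt\nu)=\pi$.

On $[0,\nu_1]$ we have $\sigma_j=h_\tau$, and \eqref{eq:envelope} gives the slope at zero. For $0<\nu\le\nu_1$ we have $\beta\le\pi/3$ and $\beta\le\alpha+\beta\le\pi-\beta$. Therefore
\[
\frac{w_\tau(\nu)}{w_0}=2\cos\beta\,\frac{\sin(\alpha+\beta)}{\sin\beta}\ge1.
\]
On this interval $\sigma_j=\min_{w\ge w_0}g_\tau(w,\cdot)$ is thus a minimum of concave functions, and so is concave.

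On $[\nu_1,\infty)$ we have $\alpha=\pi-3\beta_j$. With $c=\cos^2\beta_j\in[1/4,3/4)$, this gives
\[
\sigma_j=\frac{\cos^3\beta_j}{\cos\alpha}=\frac{c}{3-4c}\ge\frac18,\quad
1+q^2\nu=\frac{(1+4\sigma_j)^3}{27\sigma_j}.
\]
The last expression is convex and increasing for $\sigma_j\ge1/8$. Its inverse is concave, so $\sigma_j$ is concave in $\nu$ here too.

Finally, $\partial_\beta h=0$ at $\nu_1$. The two pieces therefore have the same derivative there, and $\sigma_j$ is concave on $[0,\infty)$.
\end{proof}

\subsection{Sufficiency}

The best weight $w_\tau(\nu)$ depends on the frequency, whereas our argument for nonlinear laws needs a constant weight. The next lemma shows that every affine upper bound on $\sigma_j$ can be met with a constant weight.

\begin{Lemma}\label{lemma.weight}
Let $q>0$ and $0<\tau\le\bar\tau_j$. Suppose $\sigma_j(q,\nu)\le d+m\nu$ for all $\nu\ge0$. Then there is a $w>0$ such that $g_\tau(w,\nu)\le d+m\nu$ for all $\nu\ge0$.
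\end{Lemma}

\begin{proof}
By \eqref{eq:bounds}, the line $d+m\nu$ lies above both $h_\tau$ and $h_0(\nu)=(\sqrt{1+q^2\nu}-1)/2$. In particular $m>0$.

Suppose first that $m\ge w_0q^2/4$. Since $w_\tau$ decreases from 1 to 0, there is a $\nu_2$ with $w_\tau(\nu_2)=w_0$. By \eqref{eq:envelope} and \eqref{eq:g}, $h_\tau'(\nu_2)=w_0q^2/4\le m$. Let $\bar\nu$ maximize $h_\tau(\nu)-m\nu$ on $[0,\nu_2]$. Then either $h_\tau'(\bar\nu)=m$, or $\bar\nu=0$ and $h_\tau'(0)\le m$. Take $w=w_\tau(\bar\nu)\ge w_0$. The function $g_\tau(w,\nu)-m\nu$ is concave, and by \eqref{eq:envelope} its maximum over $[0,\infty)$ is at $\bar\nu$. That maximum is $h_\tau(\bar\nu)-m\bar\nu\le d$.

Suppose now that $m<w_0q^2/4$, and take $w=4m/q^2<w_0<1$. By \eqref{eq:g}, $g_\tau(w,\nu)-m\nu$ is decreasing, so it is at most $g_\tau(w,0)=(1-w)^2/(4w)$. This number equals $h_0(\nu)-m\nu$ at $\nu=(w^{-2}-1)/q^2$, so it is at most $d$.
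\end{proof}

The next lemma handles the nonlinearities. Its storage function is of the kind used in \cite{Park}.

\begin{Lemma}\label{lemma.lag}
Let $\phi$ be nondecreasing and $L$-Lipschitz with $\phi(0)=0$. Let $x\in C^1[0,T]$ and $\tau\dot v=\phi(x)-v$, where $\tau>0$ and $x(0)=v(0)=0$. Then $\langle\dot x,\dot v\rangle\ge\|\dot v\|^2/L$.
\end{Lemma}

\begin{proof}
Suppose first that $\phi$ is smooth with slope bounded away from zero. Let $x_v:=\phi^{-1}(v)$ and $W:=\int_{x_v}^x(\phi(\xi)-v)\,d\xi\ge0$. Since $\tau\dot v=\phi(x)-\phi(x_v)$,
\[
\dot W=\tau\dot v\dot x-\dot v\,(x-x_v)\le\tau\big(\dot x\dot v-\dot v^2/L\big).
\]
Integrating and using $W(0)=0$ gives the claim. A general $\phi$ is a locally uniform limit of smooth functions that vanish at zero and have slopes in $[\epsilon,L+\epsilon]$, with $\epsilon\to0$. The corresponding $v$ and $\dot v$ converge uniformly on $[0,T]$, so the inequality passes to the limit.
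\end{proof}

Suppose $D>\Dc(M)$. Then for some $q>0$ the ratio $S(q,\nu)/(D+Mq\nu)$ is less than one for all $\nu\ge0$. It is continuous, and it tends to zero as $\nu\to\infty$ by \eqref{eq:bounds}. Hence there is a $\rho\in(0,1)$ with
\begin{equation}\label{eq:margin}
S(q,\nu)\le\rho\,(D+Mq\nu)\qquad\forall\nu\ge0.
\end{equation}
For a given admissible design, with time measured in seconds, let $R\ge1$ be an upper bound on all the numbers
\begin{equation}\label{eq:R}
\frac{M_j}{D_j},\ \ \frac{L_j}{D_j},\ \ \frac DM,\ \ \tau_{g,j}^{\pm1},\ \ \tau_{b,j}^{\pm1},\ \ \frac1q,\ \ \frac1{1-\rho}.
\end{equation}
The letter $K$ denotes constants that depend only on $R$ and may change from line to line.

\begin{Lemma}\label{lemma.gain}
Suppose \eqref{eq:margin} holds and the design is admissible. If $x\in C^1[0,T]$ satisfies
\begin{equation}\label{eq:forced}
M\dot x+Dx+\sum_{j\in\load}\phi_j(x)+\sum_{j\in\generator}G_j\phi_j(x)=r,
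\end{equation}
then $D\|x\|\le K\big(\|r\|+D|x(0)|\big)$.
\end{Lemma}

\begin{proof}
Replacing $x$ by $x-x(0)e^{-t}$ changes $r$ by at most $(M+D+\sum_{j\in\node}L_j)|x(0)|\le 3RD|x(0)|$ in norm. We may therefore assume $x(0)=0$.

We first choose the weights. The concave function $S(q,\nu)-\rho Mq\nu$ attains its maximum over $[0,\infty)$ at some $\nu_0$. Its tangent at $\nu_0$ is at most $\rho D$ on $[0,\infty)$, by \eqref{eq:margin}. Apply Lemma \ref{lemma.weight} to the tangent of each $\sigma_j(q,\cdot)$ at $\nu_0$, and add the results. This gives $w_j>0$ such that
\begin{equation}\label{eq:FDI}
\sum_{j\in\generator}L_j\,g_{\tau_{g,j}}(w_j,\nu)\le\rho\,(D+Mq\nu)\qquad\forall\nu\ge0.
\end{equation}

The two lags of a generator commute, so we may place the turbine lag next to the nonlinearity. Define
\begin{align*}
v_j&:=(1+\tau_{b,j}s)^{-1}\phi_j(x), && j\in\generator,\\
v_j&:=(1+qs)^{-1}\phi_j(x), && j\in\load,\\
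H_j(s)&:=[(1+qs)(1+\tau_{g,j}s)]^{-1}-w_j, && j\in\generator.
\end{align*}
Applying the filter $s/(1+qs)$ to \eqref{eq:forced} gives
\begin{equation}\label{eq:filtered}
\frac{D+Ms}{1+qs}\dot x+\sum_{j\in\load}\dot v_j+\sum_{j\in\generator}(w_j+H_j)\dot v_j=\frac{s}{1+qs}r.
\end{equation}
We take the inner product of \eqref{eq:filtered} with $\dot x$. Let $\hat\xi(\Omega)$ be the Fourier transform of $\dot x$ extended by zero outside $[0,T]$, and let
\[
d\mu:=\frac{|\hat\xi(\Omega)|^2\,d\Omega}{2\pi(1+q^2\Omega^2)}.
\]
By causality and Parseval's identity, the first term contributes $\int(D+Mq\Omega^2)\,d\mu$. The load terms are nonnegative by Lemma \ref{lemma.lag}. For a generator,
\[
|H_j(\ii\Omega)|^2=\frac{4w_j\,g_{\tau_{g,j}}(w_j,\Omega^2)}{1+q^2\Omega^2}.
\]
Let $I_j:=\int g_{\tau_{g,j}}(w_j,\Omega^2)\,d\mu$, and extend $\dot v_j$ by zero as well. Lemma \ref{lemma.lag} and the Cauchy--Schwarz inequality give
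\begin{align*}
\langle\dot x,(w_j+H_j)\dot v_j\rangle&\ge\frac{w_j}{L_j}\|\dot v_j\|^2-2\sqrt{w_jI_j}\,\|\dot v_j\|\\
&\ge-L_jI_j.
\end{align*}
Adding these estimates and using \eqref{eq:FDI}, we obtain
\[
(1-\rho)\int(D+Mq\Omega^2)\,d\mu\le\frac1q\|\dot x\|\,\|r\|.
\]
The integral is at least $\min\{D,M/q\}\|\dot x\|^2$. Hence $D\|\dot x\|\le R^2\|r\|$.

Now take the inner product of \eqref{eq:forced} with $x$. Since $\langle x,\dot x\rangle\ge0$ and $x\phi_j(x)\ge0$,
\[
D\|x\|\le\|r\|+\sum_{j\in\generator}\|(1-G_j)\phi_j(x)\|.
\]
The filter $(1-G_j)/s$ has gain at most $\tau_{g,j}+\tau_{b,j}\le2R$, and $\phi_j(x(0))=0$. Each term of the sum is therefore at most $2RL_j\|\dot x\|$, and $D\|x\|\le(1+2R^4)\|r\|$.
\end{proof}

\subsection{Necessity}

\begin{Lemma}\label{lemma.unstable}
If $0<D\le\Dc(M)$, there is a linear design for which
\[
\chi(s):=Ms+D+\sum_{j\in\generator}k_jG_j(s)
\]
has a nonzero imaginary root. If $0<D<\Dc(M)$, there is a linear design for which $\chi$ has a root with positive real part.
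\end{Lemma}

\begin{proof}
Let $\Phi(q,\nu):=S(q,\nu)-Mq\nu$. It is continuous, and by Lemma \ref{lemma.sigma} it is convex in $q$ and concave in $\nu$ for $q>0$. For such a function, the minimum and the maximum over a product of compact intervals can be interchanged \cite{Sion}. If $q$ ranges over a compact subinterval of $(0,\infty)$, then $\Phi<0$ for all large $\nu$, uniformly in $q$, by \eqref{eq:bounds}. Hence a single $\nu$ satisfies $\Phi(q,\nu)\ge\Dc(M)$ throughout that subinterval. The compact sets $\{\nu:\Phi(q,\nu)\ge\Dc(M)\}$, $q>0$, thus have the finite intersection property. So there is a $\nu$ with
\begin{equation}\label{eq:saddle}
S(q,\nu)\ge\Dc(M)+Mq\nu\qquad\forall q\ge0,
\end{equation}
where the case $q=0$ follows by continuity. Since $\Dc(M)>0$, we have $\nu>0$.

For each $q\ge0$, give every generator the time constants that attain the maximum in \eqref{eq:support}. Define real continuous functions $\hat D$ and $\hat M$ by
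\[
\sum_{j\in\generator}L_jG_j(\ii\sqrt\nu)=-\hat D(q)-\ii\sqrt\nu\,\hat M(q).
\]
Then $S(q,\nu)=\hat D(q)+\hat M(q)q\nu$. Every phase lag lies in $(0,\pi)$, so $\hat M>0$. By Lemma \ref{lemma.sigma}(a), $\hat D\le0$ for large $q$. Therefore either $\hat D/D\le\hat M/M$ at $q=0$, or $\hat D/D=\hat M/M$ at some $q>0$. Fix such a $q$ and let $\kappa:=\hat D/D$. In both cases $S(q,\nu)=\kappa(D+Mq\nu)$. By \eqref{eq:saddle}, $\kappa\ge1$, and $\kappa>1$ if $D<\Dc(M)$.

Take $k_j=L_j/\kappa$, and multiply all time constants by $\zeta:=\kappa M/\hat M\le1$. The resulting design is admissible, and
\[
\chi\Big(\frac{\ii\sqrt\nu}{\zeta}\Big)=\frac{\ii\sqrt\nu M}{\zeta}+D-\frac{\hat D+\ii\sqrt\nu\hat M}{\kappa}=0.
\]

If $\kappa>1$, we move this root by adjusting one generator, say generator 1. The equation $\chi(s)=0$ can be written as
\[
\frac1{k_1}+\frac{\tau_{b,1}}{k_1}s=\frac{-1}{(1+\tau_{g,1}s)\big(Ms+D+\sum_{j\ne1}k_jG_j(s)\big)}.
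\]
The right side is continuous near the root. For nonreal $s$, the equation determines the two real coefficients on the left continuously. The strict inequalities $0<k_1<L_1$ and $\tau_{b,1}>0$ therefore persist when $s$ is moved slightly into the right half-plane.
\end{proof}

\subsection{Proof of Theorem \ref{thm.1}}

\begin{proof}
Clearly (i) implies (ii). Under a linear design the coherent model is linear near its equilibrium, and the roots of $\chi$ are eigenvalues. By Lemma \ref{lemma.unstable}, (ii) implies (iii).

Assume (iii). Let $X:=(\tilde\omega,\tilde a_\generator,\tilde p_\generator)$, and let $C$ denote constants that depend on the design. By \eqref{eq:y}, $x=\tilde\omega$ satisfies \eqref{eq:forced} with $r=-\sum_jy_j^0$. Lemma \ref{lemma.gain} and \eqref{eq:gen} give $\int_0^\infty|X|^2dt\le C|X(0)|^2$. Since $|\dot X|\le C|X|$ and the system is autonomous, it follows that $|X(t)|\le C|X(t')|$ for all $t\ge t'$. Squaring and integrating over $t'\in[0,t]$ gives $t|X(t)|^2\le C|X(0)|^2$. Thus $|X|$ is at least halved over every interval of a certain fixed length, which proves (i).

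For the last claim, note that
\begin{equation}\label{eq:price}
\Mc=\min_{q>0}\sum_{j\in\generator}L_j\frac{(q+\bar\tau_j)^2}{4q}.
\end{equation}
By Lemma \ref{lemma.sigma}(b), $\Phi(q,\cdot)$ is concave, vanishes at zero, and has slope $\sum_jL_j(q+\bar\tau_j)^2/4-Mq$ there. If $M\ge\Mc$, this slope is nonpositive for the minimizer of \eqref{eq:price}, so $\Dc(M)=0$.

If $M<\Mc$, the slope is positive for every $q>0$. Then $\Psi(q):=\max_\nu\Phi(q,\nu)$ is positive and convex, hence continuous, on $(0,\infty)$. As $q\to0$ we have $\Psi(q)\ge\Phi(q,1)\to S(0,1)>0$. As $q\to\infty$ we have $\Psi(q)\to\infty$, which follows from $\sigma_j\ge h_0\ge(q\sqrt\nu-1)/2$ at a fixed small $\nu>0$. Hence $\Dc(M)=\inf\Psi>0$.
\end{proof}

\begin{Remark}\label{remark.load}
Unsaturated proportional load control adds its gain to $D$. When $D\le\Dc(M)$, such control makes all admissible designs stable in the coherent model exactly when its total gain exceeds $\Dc(M)-D$. Once (iii) holds, no further admissible load control can destabilize that model, whatever its gain or capacity.
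\end{Remark}

\begin{Remark}
The condition $M>\Mc$ remains sufficient in the coherent model for actuators of higher order. Replace the governor by any stable, proper, rational $A_j(s)$ with $|1-A_j(\ii\Omega)|\le\bar\tau_j|\Omega|$, such as a cascade of lags whose time constants sum to at most $\bar\tau_j$. Then $\frac14|A_j(s)-(1+qs)|^2\le(q+\bar\tau_j)^2\nu/4$. By \eqref{eq:price}, the analogue of \eqref{eq:FDI} holds with $w_j=1$ and $\rho=\Mc/M$. The rest of the proof changes only in its constants.
\end{Remark}

\section{STABILITY OF THE NETWORK}\label{sec:stability}

We return to the system \eqref{eq:swing}--\eqref{eq:load} and consider an equilibrium that meets the usual security constraint.

\begin{Condition}\label{cond.1}
There is a $\delta\in(0,\pi)$ with $2|\theta_{ij}^*|<\pi-\delta$ for all $(i,j)\in\mathcal E$.
\end{Condition}

Split the motion into that of the center of inertia and a remainder:
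\begin{align*}
x&:=\frac1M\sum_iM_i\tilde\omega_i,\qquad e_j:=\tilde\omega_j-x,\\
\eta_j&:=\tilde\theta_j-\frac1M\sum_iM_i\tilde\theta_i .
\end{align*}
Then $\dot\eta=e$ and $\sum_jM_j\eta_j=\sum_jM_je_j=0$. For vectors of angles or frequencies we use the norm $|e|_D^2:=\sum_jD_je_j^2$, and for vectors of powers the dual norm $|f|_*^2:=\sum_jf_j^2/D_j$. The corresponding $L^2[0,T]$ norms are $\|\cdot\|_D$ and $\|\cdot\|_*$. We measure the coupling by the weighted algebraic connectivity
\begin{equation}\label{eq:lambda}
\lambda:=\frac{\sin(\delta/2)\sin\delta}{\pi-\delta}\ \min_\eta\sum_{(i,j)\in\mathcal E}Y_{ij}(\eta_i-\eta_j)^2,
\end{equation}
where the minimum is over $|\eta|_D=1$ and $\sum_jM_j\eta_j=0$.

The potential energy of the network is
\[
U:=\sum_{(i,j)\in\mathcal E}\int_{\theta_{ij}^*}^{\theta_{ij}}Y_{ij}(\sin\xi-\sin\theta_{ij}^*)\,d\xi.
\]
We work in the polytope of \cite{VuTuritsyn}, reduced by the margin $\delta$:
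\[
\mathcal P:=\{\theta:\ |\theta_{ij}+\theta_{ij}^*|\le\pi-\delta\ \ \forall(i,j)\in\mathcal E\}.
\]
On $\mathcal P$ we have $|\eta_i-\eta_j|/2<\pi-\delta$. The identity
\[
\sin\theta_{ij}-\sin\theta_{ij}^*=2\cos\frac{\theta_{ij}+\theta_{ij}^*}2\,\sin\frac{\eta_i-\eta_j}2
\]
then gives the first of the following inequalities, and integration along rays gives the second. With $\tilde F:=F(\theta)-F(\theta^*)$,
\begin{equation}\label{eq:coercive}
\eta^T\tilde F\ge\lambda|\eta|_D^2,\qquad U\ge\frac\lambda2|\eta|_D^2\qquad\text{on }\mathcal P.
\end{equation}

Let $\bar U>0$ be the minimum of $U$ on the boundary of $\mathcal P$. The energy function of \cite{BergenHill, ZhaoLow} is $\mathcal V_0=\frac12\sum_jM_j\tilde\omega_j^2+U$. For the open-loop system it gives the attraction region estimate $\{\theta\in\mathcal P,\ \mathcal V_0<\bar U\}$. Define
\begin{align*}
E&:=\frac12\sum_{j\in\generator}M_je_j^2+U=\mathcal V_0-\frac12Mx^2,\\
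J&:=Dx^2+\sum_{j\in\generator}(\tilde a_j^2+\tilde p_j^2)/D_j .
\end{align*}

\begin{Theorem}\label{thm.2}
Consider \eqref{eq:swing}--\eqref{eq:load} and an equilibrium that satisfies Condition \ref{cond.1}.

(a) Suppose $D>\Dc(M)$ and the design is admissible. There is a constant $K_0\ge1$, depending only on the bound $R$ on \eqref{eq:R}, with the following property. If $\varepsilon:=K_0/\sqrt\lambda<1$, then the equilibrium is asymptotically stable, and it attracts every initial state with
\begin{equation}\label{eq:region}
\theta\in\mathcal P,\qquad E+\varepsilon J<(1-\varepsilon)\bar U.
\end{equation}

(b) Suppose $D<\Dc(M)$. There are admissible slopes $k_j$ and time constants, and a number $\lambda_0$, none of which depend on the lines, with the following property. Under any linear design with these parameters, the equilibrium is unstable if $\lambda\ge\lambda_0$.
\end{Theorem}

\begin{proof}
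(a) We may assume $\lambda\ge1$. Let $[0,T]$ be an interval on which $\theta\in\mathcal P$, and set
\[
N:=\|e\|_D+\sqrt{J(0)},\qquad \bar E:=\max_{[0,T]}E.
\]
With $z_j:=D_j\tilde\omega_j+y_j$, the swing equations read
\begin{equation}\label{eq:deviation}
M_j\dot{\tilde\omega}_j=-z_j-\tilde F_j,
\end{equation}
where the left side is zero for loads.

We first bound the common motion. Adding \eqref{eq:deviation} over all buses gives $M\dot x=-\sum_jz_j$. By \eqref{eq:y}, and since $G_j$ has gain one, $x$ satisfies \eqref{eq:forced} with
\[
\|r\|\le\sum_{j\in\node}(D_j+L_j)\|e_j\|+\sum_{j\in\generator}\|y_j^0\|\le K\sqrt D\,N.
\]
Lemma \ref{lemma.gain} gives $\sqrt D\|x\|\le KN$. It follows in turn that $\|\tilde\omega\|_D\le KN$, that $\|z\|_*\le KN$, and that
\[
\sqrt D\|\dot x\|\le(D/M)\|z\|_*\le KN.
\]
Let $f_j:=D_jx+\phi_j(x)$ for loads and $f_j:=D_jx+y_j$ for generators. The filter $sG_j$ has gain at most $R$. Hence $|f(0)|_*$, $\|f\|_*$ and $\|\dot f\|_*$ are all at most $KN$. The same is true of $\max_{[0,T]}|f|_*$, because $|f(t)|_*^2\le|f(0)|_*^2+2\|f\|_*\|\dot f\|_*$.

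Next we show that the angles are small, using the classical virial identity. By \eqref{eq:deviation} and \eqref{eq:coercive},
\begin{align*}
\frac d{dt}\sum_jM_j\eta_je_j&=\sum_jM_je_j^2-\eta^Tz-\eta^T\tilde F\\
&\le R|e|_D^2+\frac12|z|_*^2-\frac\lambda2|\eta|_D^2.
\end{align*}
Also $|\eta|_D^2\le2\bar E/\lambda$, and so $|\sum_jM_j\eta_je_j|\le K\bar E$. Integrating gives
\begin{equation}\label{eq:angles}
\|\eta\|_D+\max_{[0,T]}|\eta|_D\le\frac K{\sqrt\lambda}\big(N+\sqrt{\bar E}\big).
\end{equation}

Finally we use the energy. Monotonicity of the load laws gives $e^T(z-f)\ge|e|_D^2$. By \eqref{eq:deviation},
\[
\dot E=-e^Tz\le-|e|_D^2-\dot\eta^Tf.
\]
Integrate the last term by parts, and use \eqref{eq:angles} and the bounds on $f$. For a suitable $K_0\ge1$ this yields
\begin{equation}\label{eq:energy}
E(T)+\|e\|_D^2\le E(0)+\varepsilon\big(\|e\|_D^2+J(0)+\bar E\big).
\end{equation}
Let $\varepsilon<1$. Applying \eqref{eq:energy} on the subinterval that ends where $E$ is largest, we get
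\[
(1-\varepsilon)\bar E\le E(0)+\varepsilon J(0).
\]
Under \eqref{eq:region} this implies $U\le\bar E<\bar U$. The trajectory therefore never reaches the boundary of $\mathcal P$, and the estimates hold for every $T$.

By \eqref{eq:energy}, $\|e\|_D^2$ is bounded by a constant times $E(0)+J(0)$. By the earlier estimates and \eqref{eq:gen}, so is $\int_0^\infty|X|^2dt$, where $X:=(\eta,\tilde\omega_\generator,\tilde a_\generator,\tilde p_\generator)$. The vector field is Lipschitz and vanishes at $X=0$, so a bound of the same form holds for $\int_0^\infty\big|\frac d{dt}|X|^2\big|dt$. This proves Lyapunov stability and $X(t)\to0$.

(b) Take the parameters given by Lemma \ref{lemma.unstable}, and a root $s_0$ of $\chi$ with $\mathrm{Re}\,s_0>0$. Let $B$ be the Laplacian with weights $Y_{ij}\cos\theta_{ij}^*$. Let $\Delta(s)$ be diagonal, with entries $s(M_js+D_j+k_jG_j(s))$ for generators and $sD_j$ for loads. If $B+\Delta(s)$ is singular and $\mathrm{Re}\,s>0$, the linearized system has a mode that grows like $e^{st}$.

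Let the columns of $V$ be a $|\cdot|_D$-orthonormal basis of $\{\eta:\sum_jM_j\eta_j=0\}$. Then $B\mathbf 1=0$, and $V^TBV\ge\lambda I$ by \eqref{eq:coercive}. In the basis $(\mathbf 1,V)$, the Schur complement of the block $V^T(B+\Delta)V$ is
\[
s\chi(s)-\mathbf 1^T\Delta V\,\big[V^T(B+\Delta)V\big]^{-1}V^T\Delta\mathbf 1 .
\]
On a small closed disc around $s_0$ the second term is $O(1/\lambda)$, uniformly over all choices of lines. By Rouch\'e's theorem the Schur complement has a zero in the disc once $\lambda$ is large. The vector field is smooth near the equilibrium, so the equilibrium is unstable.
\end{proof}

The bound $R$ involves only per unit data and the margin in \eqref{eq:margin}. The required value of $\lambda$ in part (a) therefore does not depend on the number of buses or on the topology. Suppose that $\varepsilon\le1/(2R)$ and that governors and turbines start at equilibrium. Then $E+\varepsilon J\le\mathcal V_0$, so \eqref{eq:region} contains $\{\theta\in\mathcal P,\ \mathcal V_0<(1-\varepsilon)\bar U\}$. In this case closing the loop lowers the certified energy level by at most the fraction $K_0/\sqrt\lambda$.

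\begin{Remark}\label{remark.coupling}
Part (a) is false without an assumption on the coupling. Take two identical generators with linear droop $k_j=8D_j$, both time constants equal to $\tau$, and $M_j>k_j\tau$, so that $M>\Mc$ for $L_j=k_j$ and $\bar\tau_j=\tau$. Join them by an unloaded line with $Y=3(M_j-D_j\tau)/(2\tau^2)$. The difference mode satisfies $s(M_js+D_j+k_jG_j(s))+2Y=0$, which has the root $\ii\sqrt3/\tau$. As in Lemma \ref{lemma.unstable}, a small change of the common gain and turbine time constant moves this root into the right half-plane, while $M>\Mc$ still holds.
\end{Remark}

\section{CASE STUDY}\label{sec:case}

The numbers in this section are evaluations of the formulas above, in per unit with time in seconds.

Suppose first that all $\bar\tau_j$ equal $\bar\tau$, and let $L:=\sum_{j\in\generator}L_j$. Then $S$ is the same as for a single generator with gain bound $L$. By Theorem \ref{thm.1} and the Routh--Hurwitz test, $D>\Dc(M)$ holds if and only if
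\[
LM\tau\tau'<(M+D\tau)(M+D\tau')(\tau+\tau')
\]
for all $0<\tau\le\bar\tau$ and $\tau'>0$. The worst case is $\tau=\min\{\bar\tau,M/D\}$ and $\tau'=\sqrt{M\tau/D}$. The condition becomes
\[
L<\begin{cases}\dfrac{(M+D\bar\tau)\big(\sqrt M+\sqrt{D\bar\tau}\big)^2}{M\bar\tau}, & M\ge D\bar\tau,\\[2mm] 8D, & M\le D\bar\tau.\end{cases}
\]

Take $M=10$, $D=1$ and $\bar\tau=0.2$. The exact limit is about $66.4$, and it tends to $50$ as $D\to0$. It covers the usual gains of 20 to 25, including saturation and deadbands. For comparison, the conditions that hold for every network and every turbine allow a total gain of at most 1 \cite{ZhaoLow}, 4 \cite{Monshizadeh}, or 8 after linearization \cite{Kasis}.

For $L=25$ and $\bar\tau=0.2$, the damping and proportional load gain needed as inertia falls are as follows.
\begin{center}
\begin{tabular}{c|cccc}
$M$ & $\ge5$ & $3.01$ & $1.78$ & $\le0.625$\\ \hline
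$\Dc(M)$ & $0$ & $0.94$ & $2.22$ & $3.125$
\end{tabular}
\end{center}

Differences among the governors increase the inertia required. A generator on its own has critical inertia $L_j\bar\tau_j$. By the Cauchy--Schwarz inequality, $\Mc>\sum_jL_j\bar\tau_j$ unless all $\bar\tau_j$ are equal. For example, $(L_1,\bar\tau_1)=(16,0.1)$ and $(L_2,\bar\tau_2)=(4,1)$ give individual values $1.6$ and $4$, but $\Mc\approx7.36$. With $M_1=1.6$ and $M_2=4$, each generator alone is globally stable for every admissible design and every positive damping. For small damping, Theorem \ref{thm.2}(b) gives a design under which the two are unstable when joined by any sufficiently strong line.

\section{CONCLUSION AND FUTURE WORK}\label{sec:conclusion}

We have found the exact inertia and damping for which all primary control designs with bounded generator gains and governor lags are globally stable in the coherent model. The worst design is always linear. Apart from the case of equality, the same threshold governs secure equilibria of lossless networks with sufficiently strong coupling, and above it nearly all of the open-loop energy estimate of the attraction region is retained.

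Several limitations remain. The condition is exact for the class of designs, so a particular design may be stable when it fails. The constant $K_0$ grows with $R$ and has not been optimized, and we do not claim that existing grids meet the resulting bound on $\lambda$. Finding the smallest sufficient connectivity is an open problem, as is the inclusion of line losses and voltage dynamics.

\begin{thebibliography}{99}

\bibitem{ZhaoLow} C. Zhao and S. Low, ``Decentralized primary frequency control in power networks,'' arXiv:1403.6046, 2014.

\bibitem{Kasis} A. Kasis, E. Devane, and I. Lestas, ``Primary frequency regulation with load-side participation: stability and optimality,'' arXiv:1602.02800, 2016.

\bibitem{Monshizadeh} N. Monshizadeh and I. Lestas, ``Secant and Popov-like conditions in power network stability,'' arXiv:1803.08783, 2018.

\bibitem{PatesMallada} R. Pates and E. Mallada, ``Robust scale-free synthesis for frequency control in power systems,'' \emph{IEEE Trans. Control Netw. Syst.}, vol. 6, no. 3, 2019.

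\bibitem{Kundur} P. Kundur, \emph{Power System Stability and Control}. McGraw-Hill, 1994.

\bibitem{Bjork} J. Bj\"ork and K. H. Johansson, ``A scalable Nyquist stability criterion with application to power system small-signal stability,'' preprint, 2021.

\bibitem{Min} H. Min, R. Pates, and E. Mallada, ``A frequency domain analysis of slow coherency in networked systems,'' arXiv:2302.08438, 2023.

\bibitem{Liu} Y. Liu, Y. Liu, and P. You, ``Coherency analysis in nonlinear heterogeneous power networks: a blended dynamics approach,'' arXiv:2511.06306, 2025.

\bibitem{Barabanov} N. E. Barabanov, ``On the Kalman problem,'' \emph{Siberian Math. J.}, vol. 29, no. 3, 1988.

\bibitem{ZamesFalb} G. Zames and P. L. Falb, ``Stability conditions for systems with monotone and slope-restricted nonlinearities,'' \emph{SIAM J. Control}, vol. 6, no. 1, 1968.

\bibitem{FoxShamma} M. J. Fox and J. S. Shamma, ``Population games, stable games, and passivity,'' \emph{Games}, vol. 4, no. 4, 2013.

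\bibitem{Park} S. Park, J. S. Shamma, and N. C. Martins, ``Passivity and evolutionary game dynamics,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2018.

\bibitem{BergenHill} A. R. Bergen and D. J. Hill, ``A structure preserving model for power system stability analysis,'' \emph{IEEE Trans. Power App. Syst.}, vol. PAS-100, no. 1, 1981.

\bibitem{Sion} M. Sion, ``On general minimax theorems,'' \emph{Pacific J. Math.}, vol. 8, no. 1, 1958.

\bibitem{VuTuritsyn} T. L. Vu and K. Turitsyn, ``Lyapunov functions family approach to transient stability assessment,'' \emph{IEEE Trans. Power Syst.}, vol. 31, no. 2, 2016.

\end{thebibliography}

\end{document}
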